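# Conditional Quantile Effects Without Sparsity When Covariates Outnumber Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Once a set of markers is found to affect a quantile of a trait, one wants to know the effect of each marker given the others. We determine how well this can be learned without sparsity when the number of covariates $p$ is at least proportional to the sample size $n$. We assume that the coefficient vector has bounded Euclidean norm, and that the covariates are sub-Gaussian and well conditioned, with unknown distribution. The conditional error distribution function is Hölder of order $\nu>1$, with density bounded below at the target quantile, and may otherwise depend on the covariates arbitrarily. When the bounds defining this class are not too tight, the minimax rate for one coefficient is $\min\{1,\log(e+p/n)/\log n\}^{\nu/2}$, and an estimator computable in polynomial time attains it. Thus uniformly consistent estimation is possible if and only if $p\le n^{1+o(1)}$. The lower bound holds even for independent covariates with known distribution. For $\log p\le n^{1/2}$, we also find exactly when sparsity restores consistency.

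*Key words and phrases:* Dense signals, Heteroscedasticity, High dimensional, Minimax rate, Quantile regression, U-statistic.

## 1. Introduction

Many traits in genome-wide association studies are influenced by a few major loci together with a large number of markers of small effect. When the clinical interest is in a tail of the trait, a natural model is the linear quantile regression of the response $Y$ on protected covariates $\mathbf Z$ and markers $\mathbf X$. Tang et al. (2022) proposed a maximum-score test of the hypothesis that all marker coefficients vanish. They regarded it as a first step, to be followed by identification of the important markers, and they left weak and dense signals for further study. Their application has 981 markers and fewer than 700 patients of each sex. It raises the question of whether the effect of one marker can be learned at all when $p>n$ and the other effects are dense.

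Existing inference for quantile regression with $p>n$ relies on sparsity or approximate sparsity, so that a penalized estimator recovers the whole coefficient vector (Belloni and Chernozhukov, 2011). Examples include Belloni et al. (2019), Giessing and Wang (2023), the minimax theory of Sun and Xia (2025), and Jacobson et al. (2026). Without sparsity, classical theory requires $p$ to be much smaller than $n$ (He and Shao, 2000). Bias corrections for smooth estimating equations and smooth functionals allow larger $p$ (Lin et al., 2024; Koltchinskii and Li, 2023), but still start from a consistent estimator of the whole parameter. The proportional asymptotics of El Karoui et al. (2013) concern $p<n$ and errors independent of the covariates.

More is known for the mean. With independent standardized markers, marginal regression estimates a coefficient at the root-$n$ rate for every $p$. With unknown covariance, Kong and Valiant (2018) estimated the explained variance from $o(p)$ observations by polynomial approximation and U-statistics, and Verzelen and Gassiat (2018) showed that consistency fails when $p$ is polynomially larger than $n$. Lu (2026) obtained a polynomial minimax rate for linear functionals when $p$ is proportional to $n$. Chen et al. (2024) treated generalized linear models through moment identities for Gaussian designs. These methods use a linear estimating equation or a known link. The quantile estimating equation involves an unknown distribution function that varies with all $p$ covariates.

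In this paper, we find the minimax rate for quantile regression with $p\gtrsim n$, under conditions A1–A3 below. These require a coefficient vector of bounded norm, well-conditioned sub-Gaussian covariates and a smooth conditional error distribution. There are three conclusions.

1. Each coefficient can be estimated consistently whenever $p\le n^{1+o(1)}$. This needs no sparsity, no knowledge of the design distribution and no model for the heteroscedasticity. To our knowledge, no consistent estimator was available in this generality even for $p=2n$.
2. The rate of our estimator is optimal for all $p\gtrsim n$. It is logarithmic when $p\asymp n$, and consistency is impossible when $p\ge n^{1+c}$ with fixed $c>0$. In contrast to the mean, independence of the markers does not help.
3. If $\log p\le n^{1/2}$, restricting to $s$ nonzero coefficients enlarges the range of consistency only by the usual regime $s\log(ep/s)=o(n)$.

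Several ingredients have a history. Unbiased estimation of an approximating polynomial was used by Lepski et al. (1999) and Cai and Low (2011). Newton steps with rapidly decreasing smoothing go back to Moser (1961). Our variance bound combines the formula of Hoeffding (1948) with the complex Gaussian isometry of Bargmann (1961), and the computation adapts color coding (Alon et al., 1995). The lower bound combines oscillating perturbations from deconvolution (Fan, 1991) with moment matching along a hidden direction (Diakonikolas et al., 2017). The main new step is to approximate the root of the quantile estimating equation within $O(D^{-\nu/2})$ by a polynomial in moments of degree $D$ and size $e^{D}$, uniformly in $p$.

Section 2 presents the estimator and the theorems, and Section 3 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Estimation of conditional effects without sparsity

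### 2.1 Model settings

Write $W=(\mathbf Z^\top,\mathbf X^\top)^\top\in\mathbb R^p$, and let $(Y_i,W_i)$, $i=1,\dots,n$, be independent copies of $(Y,W)$. For one fixed $\tau\in(0,1)$, assume that
$$Q_\tau(Y\mid W)=W^\top\theta. \tag{2.1}$$
Let $F(\cdot\mid w)$ and $f(\cdot\mid w)$ be the distribution function and density of $Y-W^\top\theta$ given $W=w$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{L^r}$ for moment norms. Fix $\nu>1$ and $C_0\ge1$, and put $r_0=\lceil\nu\rceil-1$. Let $\mathcal P$ be the class of laws that satisfy (2.1) and the following conditions.

**A1.** $\|\theta\|\le C_0$.

**A2.** For every unit vector $u$, $E(u^\top W)^2\ge1/C_0$ and $\|u^\top W\|_{L^r}\le C_0\sqrt r$ for all $r\ge1$.

**A3.** For every $w$, $F(0\mid w)=\tau$ and $f(0\mid w)\ge1/C_0$. The first $r_0$ derivatives of $F(\cdot\mid w)$ are bounded by $C_0$, and
$$|F^{(r_0)}(t\mid w)-F^{(r_0)}(t'\mid w)|\le C_0|t-t'|^{\nu-r_0}.$$

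Condition A1 bounds the total signal and allows every coefficient to be nonzero. Condition A2 permits discrete and dependent covariates, including an intercept. Condition A3 imposes no moments on the error and no regularity in $w$. The density condition A3 of Tang et al. (2022) corresponds to $\nu=2$.

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $p$ or the law in $\mathcal P$. We set
$$r_n=\min\Big\{1,\frac{\log(e+p/n)}{\log n}\Big\}^{\nu/2}.$$

### 2.2 Proposed estimator

We first approximate $\theta$ by a polynomial in population moments, and then estimate that polynomial without bias. The construction uses constants $\eta,A,\Omega,C_3,c_1$, which are fixed in the proofs and depend only on $\tau$, $\nu$, $C_0$ and the kernel below.

Let $K$ be a real, even Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. For $\lambda\ge1$, let $\psi_\lambda$ be the convolution of the quantile score $\tau-I(y<0)$ with $K_\lambda(y)=\lambda K(\lambda y)$. Fourier inversion gives a constant $C_K\ge1$ with
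$$\sup_y|\psi_\lambda^{(a)}(y)|\le C_K\lambda^a,\qquad a=0,1,\dots. \tag{2.2}$$
The moments that we use are the symmetric tensors
$$T_{\lambda,a}=E\{\psi_\lambda^{(a)}(Y)\,W^{\otimes(a+1)}\}.$$
Inserting $a$ vectors into $T_{\lambda,a}$ gives a vector, and inserting $a-1$ vectors gives a matrix.

**Frequencies.** Put $\omega^2=c_1\log n/\log(e+p/n)$. If $\omega<\Omega$, set $\widehat\theta=0$. Otherwise let $\kappa=(\nu-1)/(3\nu)$, and define $\omega_0,\dots,\omega_L$ by
$$\omega_L=\omega,\qquad \omega_{l+1}=\omega_l^{1+\kappa},\qquad \Omega\le\omega_0<\Omega^{1+\kappa}.$$
Set $\delta_0=2C_0$ and $\delta_j=\omega_j^{-1-\kappa}$ for $j\ge1$, and let
$$N_j(\lambda)=\lceil A(2^j\lambda^2\delta_j^2+\log\lambda)\rceil,\qquad t_l=\lceil A\log\omega_l\rceil .$$

**Truncated score and Hessian.** For vectors $\Delta_0,\dots,\Delta_l$, define
$$M_\lambda[\Delta_{0:l}]=\sum_{\mathbf a:\ 0\le a_j<N_j(\lambda)}\frac{(-1)^{|\mathbf a|}}{a_0!\cdots a_l!}\,T_{\lambda,|\mathbf a|}[\Delta_0^{a_0},\dots,\Delta_l^{a_l}], \tag{2.3}$$
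where $|\mathbf a|=\sum_ja_j$ and $\Delta_j^{a_j}$ means that $\Delta_j$ is inserted $a_j$ times. Define the matrix $J_\lambda[\Delta_{0:l}]$ by the same formula with $T_{\lambda,|\mathbf a|+1}$ in place of $T_{\lambda,|\mathbf a|}$. These are Taylor approximations to the smoothed score and Hessian at $\sum_j\Delta_j$, with a separate degree for each increment.

**Population recursion.** Starting from zero, apply the map $b\mapsto b+\eta M_{\omega_0}[b]$ a total of $t_0$ times, and call the result $b_0=\Delta_0$. For $l=0,\dots,L-1$, set
$$\Delta_{l+1}=\eta\sum_{t=0}^{t_{l+1}-1}\big(I-\eta J_{\omega_l}[\Delta_{0:l}]\big)^tM_{\omega_{l+1}}[\Delta_{0:l}],\qquad b_{l+1}=b_l+\Delta_{l+1}. \tag{2.4}$$
This is a Newton step in which a finite series replaces the inverse Hessian.

**Unbiased estimation.** Let $T$ be the finite array of tensors used above. Lemma S.4 shows that $b_L$ is a polynomial in $T$ of degree at most $D=\lceil C_3\omega^2\rceil$. Write $b_L=\sum_{j=0}^DP_j[T,\dots,T]$, where $P_j$ is a known symmetric $j$-linear map. Take $m=2D$ disjoint blocks of $\lfloor n/m\rfloor$ observations, and let $\bar T^{(i)}$ be the empirical version of $T$ in block $i$. The proposed estimator is
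$$\widehat\theta=\sum_{j=0}^D\binom mj^{-1}\sum_{i_1<\dots<i_j}P_j[\bar T^{(i_1)},\dots,\bar T^{(i_j)}]. \tag{2.5}$$
Thus $E\widehat\theta=b_L$. Neither the tensors nor the maps $P_j$ have to be formed explicitly; see Section S2.

### 2.3 Upper bound

**Theorem 1.** *Under conditions A1–A3, for all $n\ge2$ and $p\ge1$,*
$$\sup_{P\in\mathcal P}\ \sup_{\|u\|=1}E_P\{u^\top(\widehat\theta-\theta)\}^2\le Cr_n^2 .$$
*The estimator can be computed with $O(n^{3/2}p)$ arithmetic operations and evaluations of the functions $\psi_\lambda^{(a)}$.*

The proof has two parts. The first shows that $b_L$ has error $O(\omega^{-\nu})$ and degree $O(\omega^2)$. Composition of polynomials normally multiplies degrees. In (2.3), however, an increment that has high degree in $T$ is small, so only low powers of it are needed. The second part bounds the variance in each direction by $4n^{-1}(e+p/n)^{CD}$. The absence of a factor $D!$ from this bound gives the sharp rate when $p\asymp n$.

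### 2.4 Lower bound

For the lower bound, it suffices to consider the known design
$$W=(1,G,V^\top)^\top,\qquad P(G=\pm1)=1/2,\qquad V\sim N(0,I_{p-2}), \tag{2.6}$$
where the marker $G$ is independent of the background $V$. The coefficient of $G$ is $\theta_2$. Let $\mathcal P^\circ$ consist of the laws in $\mathcal P$ with design (2.6).

**Theorem 2.** *Suppose that $C_0$ exceeds a constant depending only on $\tau$ and $\nu$. Fix $c_0>0$. There is $c>0$ such that the following hold for all large $n$ and all $p\ge c_0n$.*

*(i) Every estimator $\check\theta_2$ satisfies*
$$\sup_{P\in\mathcal P^\circ}P(|\check\theta_2-\theta_2|\ge cr_n)\ge\tfrac12(1-n^{-1}).$$

*(ii) Let a test have level $\gamma$ over $\{P\in\mathcal P^\circ:\theta_2=0\}$. Then its power is at most $\gamma+n^{-1}$ at some law in $\mathcal P^\circ$ that has $|\theta_2|\ge cr_n$ and Gaussian errors independent of $W$.*

Together, Theorems 1 and 2 show that the minimax root mean squared error is of order $r_n$ for $p\ge c_0n$. In particular:

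| Number of covariates | Minimax rate |
|---|---|
| $p\asymp n$ | $(\log n)^{-\nu/2}$ |
| $p\asymp n(\log n)^a$, $a>0$ | $(\log\log n/\log n)^{\nu/2}$ |
| $p\ge n^{1+a}$, $a>0$ | $1$ |

Part (ii) bears on marginal methods. Its alternative is an ordinary location effect, which a marginal test detects easily. Yet the data cannot distinguish it from a heteroscedastic model in which the marker has no effect on the $\tau$th conditional quantile. This does not conflict with the validity of the global test of Tang et al. (2022), because the background makes the global null false in both models.

### 2.5 Marker selection and the role of sparsity

Compute (2.5) on three disjoint subsamples of size $\lfloor n/3\rfloor$, and let $\widetilde\theta$ be the coordinatewise median.

**Corollary 1.** *Under conditions A1–A3, there is a constant $C_4$ such that, for $n\ge6$,*
$$\sup_{P\in\mathcal P}P\Big(\max_{j\le p}|\widetilde\theta_j-\theta_j|>C_4r_n\Big)\le Cn^{-1/5}.$$
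*Hence, with probability at least $1-Cn^{-1/5}$, the set $\{j:|\widetilde\theta_j|>C_4r_n\}$ contains no $j$ with $\theta_j=0$ and every $j$ with $|\theta_j|>2C_4r_n$.*

This rule controls the family-wise error rate in the strong sense. By Theorem 2(ii), its detection threshold has the optimal order when $p\ge c_0n$.

The last theorem considers the class $\mathcal P(s)$ of laws in $\mathcal P$ with at most $s$ nonzero coefficients.

**Theorem 3.** *Let $C_0$ be as in Theorem 2, and let $s=s_n$ and $p=p_n$ satisfy $1\le s\le p$ and $\log p\le n^{1/2}$. There are estimators $\check\theta$ with*
$$\max_{j\le p}\sup_{P\in\mathcal P(s)}P(|\check\theta_j-\theta_j|>t)\to0\quad\text{for every }t>0$$
*if and only if*
$$\min\Big\{\frac{s\log(ep/s)}n,\ \frac{\log(e+p/n)}{\log n}\Big\}\to0. \tag{2.7}$$

When $p\ge n^{1+c}$, consistent estimation of a single coefficient therefore requires the same sparsity that suffices for the whole vector.

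## 3. Discussion

Testing a set of markers and attributing the effect to one of them have very different limits. The global test of Tang et al. (2022) allows $p$ to grow exponentially in a power of $n$. Under A1–A3, attribution in a dense background is possible exactly up to $p=n^{1+o(1)}$. Beyond that range, one must restrict the model further or use a marginal effect as the target.

Our results concern rates. The tuning constants depend on $\nu$ and $C_0$ and have not been optimized, and we make no claim about numerical performance or limiting distributions. The upper bound covers discrete markers, whereas the lower bound uses a Gaussian background. A matching lower bound for a fully discrete design, and the exact rate over $\mathcal P(s)$, are not established here.

## Supplementary Materials

### S1. The polynomial approximation

In this section $\omega\ge\Omega$ is arbitrary. We take $\Omega^\kappa\ge2$, so that $\omega_l\ge2^l\Omega\ge l+2$. Since $\omega_j\ge2^{(1+\kappa)^j}$,
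$$\sum_j2^j\omega_j^{-\kappa}\le C,\qquad \sum_j\delta_j\le C. \tag{S.1}$$
The constants in Lemmas S.1–S.3 do not depend on $\Omega$.

Put $\alpha=\min(\nu-1,1)$ and
$$M(b)=E\big[W\{\tau-F(W^\top(b-\theta)\mid W)\}\big],\qquad J(b)=E\big[WW^\top f(W^\top(b-\theta)\mid W)\big].$$
Then $M(b)=-\bar J(b)(b-\theta)$, where $\bar J(b)=\int_0^1J\{\theta+t(b-\theta)\}\,dt$.

**Lemma S.1.** *We have $\|J(b)-J(\theta)\|\le C\|b-\theta\|^\alpha$. There are constants $0<c_J\le C_J$ such that $c_JI\preceq\bar J(b)\preceq C_JI$ whenever $\|b-\theta\|\le2C_0$.*

*Proof.* By A3, $f(\cdot\mid w)$ is bounded and $\alpha$-Hölder. With A2, this gives the first claim and $0\preceq J(b)\preceq CI$ for all $b$. Also $J(\theta)\succeq C_0^{-2}I$, so $J(b)\succeq\frac12C_0^{-2}I$ on a ball of fixed radius about $\theta$. A fixed fraction of the segment defining $\bar J(b)$ lies in that ball. ∎

Fix $\eta>0$ and $\varrho\in(0,1)$ so that $\|I-\eta S\|\le\varrho$ for every symmetric $S$ with $\frac12c_JI\preceq S\preceq2C_JI$. Then fix
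$$A\ge\max\{4e^4C_0^2,\ \nu+1,\ \nu/\log(1/\varrho)\}.$$
In particular, $\varrho^{t_l}\le\omega_l^{-\nu}$.

**Lemma S.2.** *Let $\Delta_j\in\mathbb R^p$ satisfy $\|\Delta_j\|\le\delta_j$ for $j\le l$, let $b=\sum_{j\le l}\Delta_j$, and let $\lambda\ge l+2$. Then*
$$\|M_\lambda[\Delta_{0:l}]-M(b)\|\le C\lambda^{-\nu},\qquad \|J_\lambda[\Delta_{0:l}]-J(b)\|\le C\lambda^{1-\nu}.$$

*Proof.* All moments of $K$ of positive order vanish. Taylor's theorem and A3 therefore give $|F*K_\lambda-F|\le C\lambda^{-\nu}$ and $|f*K_\lambda-f|\le C\lambda^{1-\nu}$, uniformly in both arguments. Hence
$$E\{W\psi_\lambda(Y-W^\top b)\}\quad\text{and}\quad E\{WW^\top\psi_\lambda'(Y-W^\top b)\}$$
are within the asserted distances of $M(b)$ and $J(b)$. It remains to bound the truncation error.

For $i\in\{0,1\}$, let $g(x_0,\dots,x_l)=\psi_\lambda^{(i)}(Y-\sum_jx_j)$, and write $N_j=N_j(\lambda)$. Let $\mathcal R_j$ be the operator that takes the remainder of the Taylor expansion in $x_j$ at zero after degree $N_j-1$. These operators commute. The polynomial used in (2.3) is $\prod_j(I-\mathcal R_j)g$, evaluated at $x_j=W^\top\Delta_j$. The integral form of the remainder and (2.2) give, for every index set $\mathcal S$,
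$$\Big|\prod_{j\in\mathcal S}\mathcal R_jg\Big|\le C_K\lambda^i\prod_{j\in\mathcal S}\pi_j,\qquad \pi_j=\frac{(\lambda|W^\top\Delta_j|)^{N_j}}{N_j!}.$$
By A2, the inequality $N!\ge(N/e)^N$ and the choice of $A$,
$$\|\pi_j\|_{L^{2^{j+2}}}\le\Big(\frac{2eC_0\,2^{j/2}\lambda\delta_j}{\sqrt{N_j}}\Big)^{N_j}\le e^{-N_j}\le\lambda^{-\nu-1}.$$
Since $\sum_j2^{-j-2}\le1/2$, Hölder's inequality bounds the $L^2$ norm of each product $\prod_{j\in\mathcal S}\pi_j$. Summing over nonempty $\mathcal S$ gives
$$\Big\|g-\prod_j(I-\mathcal R_j)g\Big\|_{L^2}\le C_K\lambda^i\{(1+\lambda^{-\nu-1})^{l+1}-1\}\le2C_K\lambda^{i-\nu}.$$
Multiply by $(u^\top W)^{i+1}$ for a unit vector $u$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma S.3.** *There is a constant $C_*\ge1$ such that, if $\Omega$ is a sufficiently large constant, then $\|b_l-\theta\|\le C_*\omega_l^{-\nu}$ and $\|\Delta_l\|\le\delta_l$ for all $l\le L$.*

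*Proof.* If $\|b-\theta\|\le C_0$, then $\|b\|\le\delta_0$, and Lemmas S.1 and S.2 give
$$\|b+\eta M_{\omega_0}[b]-\theta\|\le\varrho\|b-\theta\|+C\omega_0^{-\nu}.$$
For large $\Omega$ the right side is at most $C_0$, so the bound can be iterated from $b=0$. This proves the case $l=0$.

Suppose that the claims hold up to $l$. Put $z=b_l-\theta$ and $S=J_{\omega_l}[\Delta_{0:l}]$, which is symmetric. Since $\alpha\nu\ge\nu-1$,
$$\|S-\bar J(b_l)\|\le C(\omega_l^{1-\nu}+\|z\|^\alpha)\le CC_*\omega_l^{1-\nu}.$$
For large $\Omega$ we thus have $\|z\|\le1$ and $\|I-\eta S\|\le\varrho$. Moreover,
$$M_{\omega_{l+1}}[\Delta_{0:l}]=-Sz+\xi,\qquad \|\xi\|\le C\omega_{l+1}^{-\nu}+CC_*^2\omega_l^{1-2\nu}.$$
Substitution in (2.4) yields
$$b_{l+1}-\theta=(I-\eta S)^{t_{l+1}}z+\eta\sum_{t<t_{l+1}}(I-\eta S)^t\xi .$$
Since $\kappa\nu=(\nu-1)/3$, it follows that
$$\|b_{l+1}-\theta\|\le C'\omega_{l+1}^{-\nu}\{1+C_*^2\omega_l^{-2(\nu-1)/3}\},$$
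where $C'$ does not depend on $C_*$. Choose $C_*\ge2C'$ and then $\Omega$ large to obtain the first claim. Finally, $(1+\kappa)^2<1+3\kappa<\nu$, so for large $\Omega$,
$$\|\Delta_{l+1}\|\le2C_*\omega_l^{-\nu}\le\omega_l^{-(1+\kappa)^2}=\delta_{l+1}.\qquad∎$$

From now on $\Omega$ is fixed. The recursion defines a polynomial map on all arrays $T$ of complex symmetric tensors, whether or not they are moments. Put $C_1=16C_KC_0$ and $w_{\lambda,a}=(C_1\lambda\sqrt{a+1})^{a+1}$. Give the space of arrays the norm
$$\|T\|_*=\max_{\lambda,a}\ w_{\lambda,a}^{-1}\sup\big\{|T_{\lambda,a}[u_0,\dots,u_a]|:\ u_i\in\mathbb C^p,\ \|u_i\|=1\big\}.$$

**Lemma S.4.** *There is $C_3\ge1$ such that, with $D=\lceil C_3\omega^2\rceil$, the map $T\mapsto b_L(T)$ has degree at most $D$ and satisfies $\|b_L(T)\|\le e^D$ for $\|T\|_*\le1$.*

*Proof.* Define
$$D_l=\max\Big\{\omega_l^2,\ \deg\Delta_l,\ \log\sup_{\|T\|_*\le1}\frac{\|\Delta_l(T)\|}{\delta_l}\Big\},\qquad H_l(\lambda)=\sum_{j\le l}N_j(\lambda)D_j .$$
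Note that $H_l(\lambda)\ge\lambda^2$. The initialization has a bounded number of steps, each with bounded degrees and weights, so $D_0\le C$.

Both $M_\lambda[\Delta_{0:l}]$ and $J_\lambda[\Delta_{0:l}]$ have degree at most $1+H_l(\lambda)$. If $\|T\|_*\le1$, then $\|\Delta_j\|\le\delta_je^{D_j}$. By the multinomial theorem, their norms are then at most
$$e^{H_l(\lambda)}\sum_{r\ge0}\frac{(C_1\lambda\sqrt{r+2})^{r+2}}{r!}\Big(\sum_j\delta_j\Big)^r\le\exp\{H_l(\lambda)+C\lambda^2\}.$$
Here we used (S.1), $(r+2)^{(r+2)/2}\le C^{r+1}\sqrt{r!}$, and $\sum_rx^r/\sqrt{r!}\le\sqrt2e^{x^2}$.

Degrees and logarithms of norms are subadditive under products. Thus (2.4) gives
$$D_{l+1}\le C\{H_l(\omega_{l+1})+t_{l+1}H_l(\omega_l)\}\le C\sum_{j\le l}(2^j\delta_j^2\omega_{l+1}^2+\log^2\omega_{l+1})D_j,$$
where the last step uses $\omega_l^2\log\omega_{l+1}\le C\omega_{l+1}^2$.

Put $x_j=D_j/\omega_j^2$. We have $\delta_0^2\omega_0^2\le C$, and $\delta_j^2\omega_j^2=\omega_j^{-2\kappa}$ for $j\ge1$. For $j\le l$,
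$$\frac{\omega_j^2\log^2\omega_{l+1}}{\omega_{l+1}^2}\le C\omega_l^{-\kappa}\le C\omega_j^{-\kappa}.$$
By (S.1), $x_{l+1}\le y_l:=\sum_{j\le l}g_jx_j$, where the $g_j\ge0$ do not depend on $l$ and $\sum_jg_j\le C$. Then $y_{l+1}\le(1+g_{l+1})y_l$, so all $x_l$ are bounded by a constant. Hence $D_l\le C\omega_l^2$. The lemma follows from $b_L=\sum_j\Delta_j$ and (S.1). ∎

### S2. Proofs of Theorem 1 and Corollary 1

Let $\varphi$ be the array with entries $\psi_\lambda^{(a)}(Y)W^{\otimes(a+1)}$, and let $\mu=E\varphi$ be the true array of moments.

**Lemma S.5.** *There is $C_2\ge3$ such that, if $2D\le n$, then for every unit vector $u\in\mathbb R^p$,*
$$\operatorname{var}(u^\top\widehat\theta)\le4n^{-1}(e+p/n)^{C_2D}.$$

*Proof.* Let $\Psi=u^\top b_L$, viewed as a polynomial in the array, and put $\xi_i=\bar T^{(i)}-\mu$.

*Step 1: comparison with a complex Gaussian array.* Expanding (2.5) by multilinearity gives
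$$u^\top\widehat\theta-\Psi(\mu)=\sum_{j=1}^D\frac1{j!}\binom mj^{-1}\sum_{i_1<\dots<i_j}\Psi^{(j)}(\mu)[\xi_{i_1},\dots,\xi_{i_j}].$$
Terms with different index sets are uncorrelated. Choose real arrays $e_k$ with $\sum_ke_k\otimes e_k=(2/m)\operatorname{cov}(\xi_1)$, and put
$$h_j=\sum_{k_1,\dots,k_j}\{\Psi^{(j)}(\mu)[e_{k_1},\dots,e_{k_j}]\}^2 .$$
Since $j\le D=m/2$,
$$\operatorname{var}(u^\top\widehat\theta)=\sum_{j=1}^D\frac{(m/2)^jh_j}{j!\,m(m-1)\cdots(m-j+1)}\le\sum_{j=1}^D\frac{h_j}{j!}.$$

Let $\zeta=\sum_kg_ke_k$, where the $g_k$ are independent circular complex normal variables with $E|g_k|^2=1$. Let $\tilde\zeta$ be an independent copy. The identity $Eg_k^a\bar g_k^{\,b}=a!\,I(a=b)$ shows that homogeneous polynomials in $\zeta$ of different degrees are orthogonal. It also shows that, for a symmetric $r$-linear form $B$,
$$E|B[\zeta,\dots,\zeta]|^2=r!\sum_{k_1,\dots,k_r}|B[e_{k_1},\dots,e_{k_r}]|^2.$$
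Applying these facts to the Taylor expansion of $\Psi'$ at $\mu$ yields
$$E\big|\Psi'(\mu+\zeta)[\tilde\zeta]\big|^2=\sum_{j=1}^D\frac{h_j}{(j-1)!}\ge\operatorname{var}(u^\top\widehat\theta). \tag{S.2}$$

*Step 2: moments of $\zeta$.* For complex unit vectors $u_0,\dots,u_a$, (2.2), A2 and Hölder's inequality give
$$\|\varphi_{\lambda,a}[u_0,\dots,u_a]\|_{L^2}\le C_K\lambda^a(2C_0\sqrt{a+1})^{a+1}\le8^{-a-1}\lambda^{-1}w_{\lambda,a}. \tag{S.3}$$
In particular, $\|\mu\|_*\le1$.

Since $m\lfloor n/m\rfloor\ge n/2$, every complex linear functional $\Lambda$ satisfies $E|\Lambda(\zeta)|^2\le4n^{-1}E|\Lambda(\varphi)|^2$. The unit ball of the dual norm is the closed absolutely convex hull of the functionals that define $\|\cdot\|_*$. Hence (S.3) implies
$$E|\Lambda(\zeta)|^2\le4n^{-1}\sup_{\|T\|_*\le1}|\Lambda(T)|^2. \tag{S.4}$$

The unit sphere of $\mathbb C^p$ has a $1/2$-net of size at most $5^{2p}$. The supremum of an $(a+1)$-linear form over unit vectors is at most $2^{a+1}$ times its maximum over the net. The maximum modulus of $N$ centered normal variables with $L^2$ norms at most $\sigma$ has $L^r$ norm at most $C\sigma\sqrt{\log N+r}$. Using (S.3) and summing over the entries of the array, we obtain
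$$\big\|\,\|\zeta\|_*\big\|_{L^{2D}}\le C\sum_l\sum_{a\ge0}\frac{4^{-a-1}}{\omega_l}\sqrt{\frac{p(a+1)+2D}n}\le C\sqrt{1+p/n}. \tag{S.5}$$

*Step 3: conclusion.* A polynomial in one variable of degree at most $D$ that is bounded by one on the unit disc is bounded by $|z|^D$ outside it. Applied along complex lines through the origin, this fact and Lemma S.4 give $|\Psi(T)|\le e^D\max(1,\|T\|_*)^D$. By Cauchy's estimate,
$$\sup_{\|T\|_*\le1}|\Psi'(\mu+\zeta)[T]|\le e^D(2+\|\zeta\|_*)^D.$$
Condition on $\zeta$ in (S.2) and apply (S.4) to $\tilde\zeta$. This gives
$$\operatorname{var}(u^\top\widehat\theta)\le4n^{-1}e^{2D}E(2+\|\zeta\|_*)^{2D},$$
and (S.5) completes the proof. ∎

**Proof of Theorem 1.** None of the constants chosen so far depends on $c_1$. Take $c_1=1/(8C_2C_3)$. If $\omega<\Omega$, then $r_n\ge c$, and the result follows from A1. Otherwise $D\le2C_3\omega^2$, so
$$(e+p/n)^{C_2D}\le n^{1/4}. \tag{S.6}$$
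This implies $2D\le n$, $9^D\le n^{1/4}$ and $p\le n^{5/4}$. Lemmas S.3 and S.5 now give
$$\|E\widehat\theta-\theta\|\le C_*\omega^{-\nu}\le Cr_n,\qquad\operatorname{var}(u^\top\widehat\theta)\le4n^{-3/4}. \tag{S.7}$$
Since $r_n^2\ge\min\{1,(\log n)^{-\nu}\}$, the risk bound follows.

For the computation, run the recursion in the commutative algebra $\mathbb R[z_1,\dots,z_m]/(z_1^2,\dots,z_m^2)$, with input $T=\sum_iz_i\bar T^{(i)}$. The coefficient of $z_{i_1}\cdots z_{i_j}$ in the output is $j!P_j[\bar T^{(i_1)},\dots,\bar T^{(i_j)}]$. Replacing each monomial of degree $j$ by $(m-j)!/m!$ therefore gives (2.5).

One operation in this algebra costs $O(3^m)=O(9^D)$. For empirical tensors, (2.3) is a sum over observations and needs only the inner products $W_i^\top\Delta_j$. The terms with a given $|\mathbf a|$ are collected by multiplying $l+1$ truncated exponential series in one variable. The same applies to the product of $J_\lambda[\Delta_{0:l}]$ with a vector. The total cost is $O(np\,D^C9^D)=O(n^{3/2}p)$. ∎

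**Proof of Corollary 1.** Replacing $n$ by $\lfloor n/3\rfloor$ changes $r_n$ by at most a constant factor. If the three estimators are set to zero, the claim follows from A1. Otherwise $p\le n^{5/4}$ by (S.6). By (S.7) and Chebyshev's inequality, a given coordinate of a given estimator has error above $C_4r_n$ with probability at most $Cn^{-3/4}(\log n)^\nu$. The median has such an error only if two of the three independent estimators do. A union bound gives probability at most $Cpn^{-3/2}(\log n)^{2\nu}\le Cn^{-1/5}$. ∎

### S3. Proofs of Theorems 2 and 3

Let $F_0(t)=\Phi\{t+\Phi^{-1}(\tau)\}$ and $f_0=F_0'$. Let $U\sim N(0,1)$, and let $\mathrm{He}_j$ be the Hermite polynomials, normalized to be orthonormal for the law of $U$. Constants in the next two lemmas may depend on a fixed $\delta\in(0,1/2]$.

**Lemma S.6.** *There are constants $B,C\ge1$ with the following property. For every integer $k\ge1$, with $\lambda=B\sqrt k$, there are functions $h(t)$ and $H(y,u)$, the latter smooth in $y$, such that:*

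*(i) $E\{H(y,U)\mathrm{He}_j(U)\}=0$ for all $y$ and all $j<k$;*

*(ii) $H(y,u)=h(y-\delta u)$ when $|y-\delta u|\le1$, and $h(0)=1$;*

*(iii) $|\partial_y^iH(y,u)|\le C\lambda^if_0(y-\delta u)$ for $0\le i\le\lceil\nu\rceil$.*

*Proof.* Put $\sigma^2=1/2-\delta^2$ and $h(t)=e^{-t^2/(2\sigma^2)}\cos(\lambda t)$. The function $h(y-\delta u)$ satisfies (ii) and (iii). We remove its low Hermite coefficients by a correction supported away from the line $y=\delta u$. The constants $C$ below do not depend on $B$.

A Gaussian integral gives
$$\bar h(y):=Eh(y-\delta U)=\sqrt2\,\sigma\,e^{-\lambda^2\sigma^2\delta^2}e^{-y^2}\cos(2\lambda\sigma^2y).$$
Integration by parts gives
$$m_j(y):=E\{h(y-\delta U)\mathrm{He}_j(U)\}=(-\delta)^j\bar h^{(j)}(y)/\sqrt{j!}.$$
On the complex circle of radius $\sqrt k$ about $y$, we have
$$|\bar h|\le\exp(-\lambda^2\delta^2/4+\lambda\sqrt k+4k-3y^2/4).$$
Cauchy's estimate and $j!\le k^j$ then give, for $j<k$ and $i\le\lceil\nu\rceil$,
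$$|m_j^{(i)}(y)|\le\exp\{(C+B-B^2\delta^2/4)k-3y^2/4\}. \tag{S.8}$$

Let $I_+=[3\sqrt k/\delta,\,4\sqrt k/\delta]$ and $I_-=-I_+$. The Legendre polynomial of degree $r$ is bounded by one on $[-1,1]$, and by $(1+2|x|)^r$ at every real $x$. Expanding a polynomial $q$ of degree below $k$ in Legendre polynomials on $I_\pm$ therefore gives
$$|q(u)|\le k^2(15+2|u|/\sqrt k)^k\,|I_\pm|^{-1}\int_{I_\pm}|q|.$$
The normal density is at least $e^{-Ck}$ on $I_\pm$, and $E(1+|U|/\sqrt k)^{2k}\le2e^{2k}$. It follows that
$$\|q(U)\|_{L^2}\le e^{Ck}E\{|q(U)|I(U\in I_\pm)\}.$$
Apply the Hahn–Banach theorem in $L^1$ to the functionals that return the Hermite coefficients of $q$. We obtain functions $e_{j,\pm}$, supported on $I_\pm$ and bounded by $e^{Ck}$, with $E\{e_{j,\pm}(U)\mathrm{He}_i(U)\}=I(i=j)$ for $i,j<k$.

Let $\chi$ be a smooth function equal to zero on $(-\infty,-1]$ and to one on $[1,\infty)$. Define
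$$H(y,u)=h(y-\delta u)-\sum_{j<k}m_j(y)\big[\chi(y)e_{j,-}(u)+\{1-\chi(y)\}e_{j,+}(u)\big].$$
Property (i) holds by construction. The sum vanishes unless $|y-\delta u|\ge2$, which gives (ii). For $u\in I_\pm$ we have $f_0(y-\delta u)\ge\exp(-3y^2/4-Ck)$. By (S.8), if $B$ is a sufficiently large constant, the sum and its first $\lceil\nu\rceil$ derivatives in $y$ are bounded by $f_0(y-\delta u)$. This proves (iii). ∎

**Lemma S.7.** *Let $C_0$ exceed a constant depending only on $\tau$ and $\nu$, and let $k\ge1$. For each unit vector $v\in\mathbb R^{p-2}$ there are laws $P_{0,v},P_{1,v}\in\mathcal P^\circ$, both with coefficient $\delta v$ on $V$, with the following properties.*

*(i) Under $P_{0,v}$, $\theta_2=0$ and the errors are Gaussian and independent of $W$.*

*(ii) Under $P_{1,v}$, $\theta_2=\theta^*\in[ck^{-\nu/2},1]$, where $\theta^*$ does not depend on $v$.*

*(iii) Let $v,\tilde v$ be independent draws from a prior on unit vectors, and put $R=v^\top\tilde v$. For every $t\in(0,1)$,*
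$$\mathrm{TV}(E_vP_{0,v}^{\otimes n},E_vP_{1,v}^{\otimes n})\le\frac n2\Big(t^{k/2}+\big[E\{I(|R|>t)e^{3\delta^2n|R|}\}\big]^{1/2}\Big). \tag{S.9}$$

*Proof.* Use design (2.6), and write $U=V^\top v$. Take $H$ and $\lambda$ from Lemma S.6, and put $\beta=c'\lambda^{-\nu}$ for a small constant $c'$. For $a\in\{0,1\}$, define
$$P_{a,v}(Y\le y\mid G,V)=F_0(y-\delta U)-a\beta GH(y,U).$$
By Lemma S.6(iii), $H$ vanishes as $|y|\to\infty$, and $\beta|\partial_yH|\le\delta f_0(y-\delta U)$ for small $c'$. So this is a distribution function, with density between $(1-\delta)f_0(y-\delta U)$ and $(1+\delta)f_0(y-\delta U)$.

For $a=1$ and $|x|\le1$, the conditional distribution function of $Y-\delta U$ at $x$ is $F_0(x)-\beta Gh(x)$. It does not depend on $U$, equals $\tau-\beta G$ at zero, and has derivative between a positive constant and one. Its $\tau$th quantile $q_G$ therefore satisfies $\beta\le Gq_G\le C\beta\le1$. Since $G$ is binary, (2.1) holds with intercept $(q_1+q_{-1})/2$ and $\theta^*=(q_1-q_{-1})/2\in[\beta,1]$.

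The first $r_0$ derivatives of $\beta H$ in $y$ are bounded by $Cc'$. The increments of the $r_0$th derivative are at most
$$Cc'\lambda^{r_0-\nu}\min(1,\lambda|y-y'|)\le Cc'|y-y'|^{\nu-r_0}.$$
Thus, for small $c'$, conditions A1–A3 hold with a constant depending only on $\tau$ and $\nu$. This proves (i) and (ii).

By Lemma S.6(i) with $j=0$, the law of $(Y,G)$ is the same for all $a$ and $v$. Let $Q$ be the product of that law and the law of $V$, and put $\ell_{a,v}=dP_{a,v}/dQ$. This likelihood ratio is a function of $(Y,G,V^\top v)$, and its Hermite expansion in the last variable has constant term one. A bivariate normal integral gives $E_Q\ell_{0,v}^2=1+\delta^2$. Since the perturbation is odd in $G$,
$$E_Q\ell_{1,v}^2\le(1+\delta^2)^2\le1+3\delta^2.$$
The difference $d_v=\ell_{1,v}-\ell_{0,v}$ satisfies $E_Qd_v^2\le1$, and by Lemma S.6(i) it has no Hermite terms of degree below $k$. The identity $E\{\mathrm{He}_i(V^\top v)\mathrm{He}_j(V^\top\tilde v)\}=I(i=j)R^j$ now gives
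$$E_Q\ell_{a,v}\ell_{a,\tilde v}\le1+3\delta^2|R|,\qquad|E_Qd_vd_{\tilde v}|\le|R|^k. \tag{S.10}$$

Change the laws of the $n$ observations from $P_{0,v}$ to $P_{1,v}$ one at a time. At a given step, let $L_v\ge0$ be the product of the likelihood ratios of the other $n-1$ observations. The $L^1$ distance between the two successive mixtures is $E_Q|E_vL_vd_v|$, where $E_Q$ now refers to the product measure. Apply the Cauchy–Schwarz inequality to the changed observation only, and then split according to whether $|R|\le t$:
$$E_Q|E_vL_vd_v|\le E_Q\big(E_{v,\tilde v}L_vL_{\tilde v}|R|^k\big)^{1/2}\le t^{k/2}E_QE_vL_v+\big[E_{v,\tilde v}\{I(|R|>t)E_QL_vL_{\tilde v}\}\big]^{1/2}.$$
Here $E_QL_v=1$, and $E_QL_vL_{\tilde v}\le e^{3\delta^2n|R|}$ by (S.10). Summing over the $n$ steps proves (S.9). ∎

**Proof of Theorem 2.** Put $d=p-2$, and let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Then $Ee^{xR}\le e^{x^2/(2d)}$. Take
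$$t=(e+p/n)^{-1/4},\qquad k=\Big\lceil\frac{16\log n}{\log(e+p/n)}\Big\rceil ,$$
so that $t^{k/2}\le n^{-2}$ and $k^{-\nu/2}\ge cr_n$.

Since $p\ge c_0n$, we have $td\ge t^2d\ge cn$ for large $n$. Fix $\delta$, depending only on $c_0$, so that $12\delta^2n\le td$. Then
$$E\{I(|R|>t)e^{3\delta^2n|R|}\}\le e^{-t(td-3\delta^2n)}Ee^{td|R|}\le2e^{-t^2d/4}\le2e^{-cn}.$$
By (S.9), the two mixtures are within $1/n$ in total variation for large $n$. Their values of $\theta_2$ are $0$ and $\theta^*\ge cr_n$. An estimator with error below $\theta^*/2$ distinguishes them, which proves (i).

For (ii), replace $Y$ by $Y-\theta^*G$ in both families. The laws remain in $\mathcal P^\circ$, and the total variation distance is unchanged. The second family now has $\theta_2=0$, while the Gaussian family has $\theta_2=-\theta^*$. The average power over the Gaussian family is thus at most $\gamma+1/n$. ∎

**Proof of Theorem 3.** *Sufficiency.* When the second term in (2.7) is the smaller, use Theorem 1. Otherwise, let $\check\theta$ minimize the empirical check loss over the set $\mathcal B$ of vectors with norm at most $C_0$ and at most $s$ nonzero entries.

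Write $\rho_\tau$ for the check loss, put $\mathcal L(b)=E\{\rho_\tau(Y-W^\top b)-\rho_\tau(Y)\}$, and let $\mathcal L_n$ be its empirical version. Since $\nabla\mathcal L=-M$, Lemma S.1 gives $\mathcal L(b)-\mathcal L(\theta)\ge c_J\|b-\theta\|^2/2$ on $\mathcal B$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent signs $\epsilon_i$,
$$E\sup_{\mathcal B}|\mathcal L_n-\mathcal L|\le4E\sup_{b\in\mathcal B}\Big|\frac1n\sum_i\epsilon_iW_i^\top b\Big|\le C\sqrt{\frac{s\log(ep/s)}n}.$$
The last step uses A2 and $1/2$-nets of the $s$-dimensional coordinate spheres, which have at most $\binom ps5^s$ points in total. Hence $E\|\check\theta-\theta\|^2\le C\{s\log(ep/s)/n\}^{1/2}$, which proves sufficiency.

*Necessity.* Suppose that both terms in (2.7) are at least $\epsilon\in(0,1)$ along a subsequence. Put $s'=\min(s-2,n)$ and $m_0=\lfloor(p-2)/s'\rfloor$. For large $n$ in the subsequence,
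$$s'\ge c\sqrt n,\qquad m_0\ge n^{\epsilon/2},\qquad s'\log m_0\ge\epsilon n/4,$$
where the first inequality uses $\log p\le\sqrt n$.

Take $s'$ disjoint groups of $m_0$ coordinates. Independently in each group, give one uniformly chosen coordinate of $v$ the value $\pm1/\sqrt{s'}$ with a random sign, and set all other coordinates to zero. The laws of Lemma S.7 then belong to $\mathcal P(s)$. Also, $s'R$ is a sum of $s'$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/m_0$.

Choose $\delta^2=\epsilon/24$, $t=n^{-\epsilon/8}$ and $k=\lceil32/\epsilon\rceil$. Since $3\delta^2n\le\frac12s'\log m_0$,
$$E\{I(|R|>t)e^{3\delta^2n|R|}\}\le e^{-s't}E\exp\{(1+\tfrac12\log m_0)s'|R|\}\le2\exp\{-s'(t-em_0^{-1/2})\}\le2e^{-cn^{3/8}}.$$
Moreover, $t^{k/2}\le n^{-2}$. By (S.9), the total variation distance between the two mixtures tends to zero. Since $\delta$ and $k$ are fixed, their values of $\theta_2$ differ by a positive constant. No estimator of $\theta_2$ is therefore uniformly consistent. ∎

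## References

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *Journal of the ACM 42*, pp. 844–856.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics 14*, pp. 187–214.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics 39*, pp. 82–130.

Belloni, A., Chernozhukov, V. and Kato, K. (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *Journal of the American Statistical Association 114*, pp. 749–758.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics 39*, pp. 1012–1041.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv preprint.

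Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*, pp. 73–84.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences 110*, pp. 14557–14562.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics 19*, pp. 1257–1272.

Giessing, A. and Wang, J. (2023). Debiased inference on heterogeneous quantile treatment effects with regression rank scores. *Journal of the Royal Statistical Society, Series B 85*; arXiv:2102.01753.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis 73*, pp. 120–135.

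Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics 19*, pp. 293–325.

Jacobson, T., Ham, D. and Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems 31*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, pp. 221–253.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

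Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Moser, J. (1961). A new technique for the construction of solutions of nonlinear differential equations. *Proceedings of the National Academy of Sciences 47*, pp. 1824–1831.

Sun, J. and Xia, Y. (2025). Minimax rate-optimal inference for individualized quantile treatment effects in high-dimensional models. arXiv:2503.18523.

Tang, Y., Wang, Y., Wang, H. J. and Pan, Q. (2022). Conditional marginal test for high dimensional quantile regression. *Statistica Sinica 32*, doi:10.5705/ss.202019.0304.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli 24*, pp. 3683–3710.
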